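# The Interaction Order of Hypervolume Choice Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The FETA decomposition of Pfannschmidt et al. scores an object by adding up its interactions with at most $K$ other objects at a time. The value $K=1$ suffices for two of their geometric benchmarks, the medoid and the Pareto front. We determine the order needed for the third, choosing the largest hypervolume contributor among $n$ mutually non-dominated points. In the plane, $K=2$ suffices on every finite domain, while $K=1$ can fail. On a grid $\mathcal X=\{1,\dots,M\}^d$ with $d\ge3$, the least order is $\Theta(\min\{n,\sqrt{n\log|\mathcal X|}\})$, provided that $n$ is large and $|\mathcal X|$ exceeds a fixed power of $n$. The constants are absolute, and the sub-utility functions are unrestricted. In particular, three objectives with $O(n)$-bit coordinates already force linear order. We also give a distribution of three-dimensional tasks on which every model of order at most $c\log n$ has vanishing accuracy. Conversely, order $O(d\log^2 n)$ succeeds with high probability under any given distribution on a finite domain.

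## 1 Introduction

Whether an alternative is worth choosing often depends on what else is available. A common way to model this is to let small groups of competing alternatives raise or lower its utility. The *First Evaluate Then Aggregate* (FETA) decomposition of Pfannschmidt, Gupta, Haddenhorst and Hüllermeier [1] does so with groups of at most $K$ objects. We call $K$ the *order* of the model (in [1], this is order $K+1$). Since the number of groups grows rapidly with $K$, one would like to know which order a given choice problem requires.

The authors of [1] show, by an example on seven objects, that $K=1$ is not universal. They also consider three geometric problems: finding the medoid, the Pareto front, and the point with the largest hypervolume contribution. For the first two they give exact representations with $K=1$. For the third they give only experiments. In three dimensions, all contributions of a front can be computed in time $O(n\log n)$ [8], so one might expect a small order to suffice here as well.

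We show that this expectation is correct only in the plane. For tasks consisting of $n$ mutually non-dominated points, the results are as follows.

- **Two objectives.** Order $2$ suffices on every finite domain. Order $1$ fails on large grids when $n\ge5$ (Proposition 4.1).
- **Three or more objectives.** For large $n$ and grids with $|\mathcal X|\ge n^{2000}$, the least order is $\Theta(\min\{n,\sqrt{n\log|\mathcal X|}\})$. On the unit cube, choosing a point within $\varepsilon\le n^{-200}$ of the best contribution takes order $\Theta(\min\{n,\sqrt{n\log(1/\varepsilon)}\})$ (Theorem 4.6).
- **Random tasks.** For large $n$ there is a distribution in dimension three on which order $(\log_2 n)/25$ gives accuracy $O(n^{-1/8})$. Order $O(d\log^2n)$ succeeds with probability $1-1/n$ under any given distribution on a finite domain (Section 5).

We have not optimized the numerical exponents. After reviewing related work (Section 2) and fixing notation (Section 3), we prove the worst-case bounds in Section 4. Their core is a lower bound for deciding whether a sum of maxima reaches a threshold. A construction needed only for high-dimensional grids is given in the appendix.

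## 2 Related Literature

Expansions of utility by interaction order go back to Batsell and Polking [2]. They underlie the model of Seshadri et al. [3] and the DeepHalo architecture [4], in which the order can be controlled. Our lower bounds apply to any such expansion truncated at order $K$. Work on Deep Sets and Janossy pooling [5, 6] bounds a different resource, the embedding dimension needed for universality.

On the geometric side, Bringmann and Friedrich [7] show that finding the least contributor is NP-hard when the dimension is part of the input. Our bounds are unconditional and hold in dimension three. We borrow their device of stretching boxes in an extra coordinate to control which points can be chosen. Placing a front on a line, as we do, is familiar from Beume et al. [9].

Our general upper bound is an application of approximate inclusion–exclusion [10, 11], with the optimal polynomials of Buhrman et al. [12, 13]. The lower bounds in that literature concern numerical approximation. They do not carry over to choices, because a utility function only has to rank the best object first and may take values of any magnitude.

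The appropriate notion is the threshold degree of Minsky and Papert [14]. The closest earlier result we know is the $\tilde\Omega(\sqrt n)$ bound for surjectivity, due to Bun and Thaler [15] and also derived by Sherstov and Wu [16]. Surjectivity asks whether the number of occupied bins reaches its maximum. Theorem 4.3 attaches values to the bins and gives a bound that grows with their precision, from $\sqrt{n\log n}$ up to $n$. Its first step follows an idea of Sherstov [17], who averages over level sets of a linear form to obtain a polynomial in the level. The remaining steps use an extremal argument in place of the dual polynomials of [15, 16]. Finally, Proposition 5.2 applies the probabilistic polynomial for OR from [18, 19].

## 3 Utility-Based Hypervolume Choice

We write $[M]=\{1,\dots,M\}$ and compare vectors coordinatewise. Let $\mathcal X\subset\mathbb R_{>0}^d$ be the set of objects. For a finite set $Q$, let $\operatorname{vol}(Q)$ be the volume of $\bigcup_{x\in Q}[0,x]$. The *contribution* of $x\in Q$ is
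$$\operatorname{con}(x,Q)=\operatorname{vol}(Q)-\operatorname{vol}(Q\setminus\{x\}).$$
A *front* is a set of pairwise incomparable points, and a *task* is a front $Q\subseteq\mathcal X$ of size $n$.

A *FETA utility function of order $K$* has the form
$$U(x,Q)=\sum_{A\subseteq Q\setminus\{x\},\ |A|\le K}U_{|A|}(x,A),\tag{1}$$
with arbitrary real-valued sub-utility functions $U_0,\dots,U_K$. In [1], the terms with $|A|=k$ are divided by $\binom{n-1}{k}$. Since $n$ is fixed, we absorb this factor into $U_k$. Our upper bounds thus concern one task size at a time, while our lower bounds also cover models serving several sizes.

We say that $U$ has *regret at most $\varepsilon$* if, in every task, every maximizer of $U(\cdot,Q)$ has a contribution within $\varepsilon$ of the largest one. It is *exact* if this holds with $\varepsilon=0$. The formula in [1] selects the largest contributor, while the accompanying text mentions the smallest. Our main theorem covers both versions.

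We use three known facts about real polynomials.

**Fact 3.1** (symmetrization [14]). *Let $G\colon\{0,1\}^N\to\mathbb R$ have degree at most $D$. Its average over the vectors with $t$ ones is a polynomial in $t$ of degree at most $D$. Its expectation under independent Bernoulli$(\theta)$ bits is a polynomial in $\theta$ of degree at most $D$.*

**Fact 3.2** (Markov, Chebyshev; see [20]). *If $g$ has degree at most $D$ and $|g|\le B$ on $[0,w]$, then $|g'|\le 2D^2B/w$ on $[0,w]$, and $|g(2w)|\le 6^DB$.*

**Fact 3.3** ([12]; see also [13]). *For $0<\eta\le1/3$, the least degree of a polynomial $q$ with $q(0)=1$ and $|q(t)|\le\eta$ for all $t\in[N]$ is $\Theta(\min\{N,\sqrt{N\log(1/\eta)}\})$.*

## 4 Representing Hypervolume Choice Functions

### 4.1 Two Objectives

In a planar front, the contribution of a point is determined by its neighbors. A model can single these out by using sub-utilities of very different magnitudes.

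**Proposition 4.1.** *Let $n\ge5$. On every finite $\mathcal X\subset\mathbb R^2_{>0}$ there is an exact FETA utility function of order $2$. On $[M]^2$ with $M\ge n+13$ there is none of order $1$.*

*Proof.* Adding points never increases a contribution. Hence $\operatorname{con}(x,Q)$ is the minimum of $\operatorname{con}(x,A\cup\{x\})$ over the pairs $A\subseteq Q\setminus\{x\}$, attained by a pair containing the neighbors of $x$. Put $U_0=U_1=0$ and $U_2(x,A)=-e^{-\beta\operatorname{con}(x,A\cup\{x\})}$. Then
$$-n^2e^{-\beta\operatorname{con}(x,Q)}\le U(x,Q)\le-e^{-\beta\operatorname{con}(x,Q)}.$$
Only finitely many contributions occur, so $U$ is exact for large $\beta$.

For the second statement, put $Z=n+14$ and identify $t$ with the point $(t,Z-t)$. The contribution of such a point is the product of the gaps to its two neighbors, where $0$ and $Z$ count as neighbors. Consider the tasks
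$$\{5,10,12\}\cup\{19,\dots,n+13\}\cup A,\qquad A=\{1,2\},\ \{8,9\},\ \{1,8\},\ \{2,9\}.$$
The point $5$ contributes $15,15,12,12$, respectively. The point $12$ always contributes $14$, and every other point at most $10$. So $U(5,Q)-U(12,Q)$ must be positive on the first two tasks and negative on the last two. At order $1$, this difference has the form $\gamma+\sum_{t\in A}g(t)$. Its sum over the first two tasks equals its sum over the last two, a contradiction. ∎

### 4.2 Truncated Inclusion–Exclusion

In any dimension, the contributions themselves can be approximated.

**Proposition 4.2.** *For $0<\eta\le1/3$ there is a FETA utility function of order $O(\min\{n,\sqrt{n\log(1/\eta)}\})$ with $|U(x,Q)-\operatorname{con}(x,Q)|\le\eta\operatorname{vol}(\{x\})$ for all tasks $Q$ and all $x\in Q$.*

*Proof.* Take $q$ from Fact 3.3 with $N=n-1$, and write $q(t)=\sum_{k\le K}c_k\binom tk$. With $A_{x,z}=\{y\in Q\setminus\{x\}:y\ge z\}$, define
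$$U(x,Q)=\int_{[0,x]}q(|A_{x,z}|)\,dz=\sum_{A\subseteq Q\setminus\{x\},\ |A|\le K}c_{|A|}\prod_{i=1}^d\min_{y\in A\cup\{x\}}y_i.\tag{2}$$
This has the form (1). The integrand is $1$ on the region covered by $x$ alone, and at most $\eta$ in absolute value elsewhere. ∎

In the plane this construction is wasteful. We will show that, with three objectives and small enough $\eta$, no utility function improves on its order by more than a constant factor.

### 4.3 The Slot Problem

We first isolate the source of the difficulty. A *placement* assigns to each of a number of labelled *tokens* a *slot* and a non-negative integer *value*. Tokens of positive value that share a slot are required to have the same value. The *load* of a slot is the largest value in it, or $0$ if it is empty. A function of placements is *$K$-local* if it is a sum of terms, each depending on the slots and values of at most $K$ tokens.

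**Theorem 4.3.** *Let $m\ge3$ and $W\ge m^3$ be integers, and put $R=(m+1)W$. Consider placements of $3m$ tokens in $3m$ slots with values at most $R$, and let $T$ be the sum of the loads. If a $K$-local function $P$ is positive whenever $T<mR$ and negative whenever $T\ge mR$, then*
$$K=\Omega\big(\min\{m,\sqrt{m\log W}\}\big).$$

The idea is that $P$, suitably averaged, must be very small next to the threshold. Filling an empty slot can bring $T$ next to the threshold, regardless of how many tokens are used to fill it. This yields a polynomial as in Fact 3.3. The obstacle is that the magnitude of $P$ may vary enormously between placements, so the starting placement has to be chosen with care.

*Proof.* Since $P$ is not constant, $K\ge1$. We may assume $K\le m/48$.

Let $p$ range over the placements of the first $m$ tokens in the first $m$ slots, with values below $W$ and with all tokens of value $0$ in slot $1$. Tokens of value $0$ are *idle*, and the others are *active*. Write $|p|$ for the number of active tokens and $f(p)$ for the sum of the loads. Note that $f(p)+W\le R-1$. We use the other $2m$ tokens to make the threshold adjustable.

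**Claim 4.3.1.** *There is a polynomial $F(p,s)$ in $s$ of degree at most $K$, with coefficients that are $K$-local in $p$, such that for $s\in\{0,\dots,R-1\}$,*
$$F(p,s)>0\ \text{ if } s>f(p),\qquad F(p,s)<0\ \text{ if } s\le f(p).$$

*Proof.* Give each of the other $2m$ tokens its own slot among the last $2m$. Draw the values $y_1,\dots,y_m$ of the first half uniformly from $\{0,\dots,R-1\}^m$, conditioned on
$$\rho=\Big(s+\sum_i y_i\Big)\Big/R$$
being an integer. This event has probability $1/R$, and it implies $\rho\in\{0,\dots,m\}$. In the second half, give value $R$ to a uniformly random set of $m-\rho$ tokens and value $0$ to the rest. Then $T=f(p)+mR-s$ always. The expectation $F(p,s)$ of $P$ therefore has the asserted signs.

Fix a term of $P$. Suppose it depends on the $y_i$ with $i\in A$ and on $b$ tokens of the second half, so $|A|+b\le K<m$. By Fact 3.1, its average over the second half is a polynomial $g(y_A,\rho)$ of degree at most $b$ in $\rho$. Expressing the conditioning by roots of unity, the expectation of the term is
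$$\sum_{\omega^R=1}\mathbb E\Big[\omega^{s+\sum_iy_i}\,g\Big(y_A,\frac{s+\sum_iy_i}{R}\Big)\Big],$$
where the $y_i$ are now independent and uniform.

Expand the powers of $s+\sum_iy_i$ in $g$. Each resulting summand of $g$ involves at most $|A|+b<m$ of the $y_i$, so it omits some $y_j$. For $\omega\ne1$, the factor $\mathbb E[\omega^{y_j}]=0$ makes its contribution vanish. Only $\omega=1$ remains. It gives a polynomial in $s$ of degree at most $b$, which depends on $p$ only through the tokens read by the term. □

We measure the size of $F$ just beyond its sign change by
$$\nu(p)=\max_{u\in[W]}F(p,f(p)+u)>0.$$
Put $\eta=4K^2/W$, so that $\eta\le m^2/W\le W^{-1/3}\le1/3$.

**Claim 4.3.2.** *For every $p$ we have $0<F(p,f(p)+1)\le\eta\,\nu(p)$.*

*Proof.* Let $g(u)=F(p,f(p)+u)$ and $B=\max_{[0,W]}|g|$. By Fact 3.2, $|g'|\le\eta B/2\le B/2$ on $[0,W]$. Every point of this interval is within distance $1$ of the set $[W]$, on which $0<g\le\nu(p)$. Hence $B\le\nu(p)+B/2$, that is, $B\le2\nu(p)$. Since $g(0)<0$, we get $g(1)<g(1)-g(0)\le\eta\,\nu(p)$. □

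Put $\lambda=48K/m\le1$, and choose $p^*$ to maximize $\nu(p)e^{-\lambda|p|}$. Let $k=|p^*|$, and rescale $P$ so that $\nu(p^*)=1$. Then
$$\nu(p)\le e^{\lambda(|p|-k)}\quad\text{for all }p.\tag{3}$$
Choose $u^*\in[W]$ with $F(p^*,f(p^*)+u^*)=1$. By Claim 4.3.2, $u^*\ge2$.

**Claim 4.3.3.** *We have $k\le m/2$.*

*Proof.* In each slot with positive load under $p^*$, designate one active token as the leader. Associate a bit with every active token. For $\xi\in\{0,1\}^k$, define $p^\xi$ by keeping an active token if both its own bit and its leader's bit are $1$, and making it idle otherwise.

Each token of $p^\xi$ depends on at most two bits. Moreover, $f(p^\xi)$ is linear in $\xi$, because a slot keeps its load exactly when its leader's bit is $1$. Thus
$$G(\xi)=F\big(p^\xi,f(p^\xi)+u^*\big)$$
has degree at most $3K$. The number of active tokens in $p^\xi$ is at most the number $|\xi|$ of ones, so (3) gives $0<G(\xi)\le e^{-\lambda(k-|\xi|)}$.

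Let $g(\theta)$ be the expectation of $G$ under Bernoulli$(\theta)$ bits. It has degree at most $3K$, and $g(1)=1$. For $0\le\theta\le1/2$,
$$0\le g(\theta)\le\Big(\frac{1+e^{-\lambda}}2\Big)^k\le e^{-\lambda k/4},$$
where we used $e^{-\lambda}\le1-\lambda/2$. Fact 3.2 now gives $1\le6^{3K}e^{-\lambda k/4}$. Therefore $k\le(m\ln6)/4<m/2$. □

By Claim 4.3.3, $p^*$ has $m-k\ge m/2$ idle tokens and a slot $j\le m$ of load $0$. For a set $A$ of idle tokens, obtain $p^A$ from $p^*$ by putting the tokens of $A$ into slot $j$, each with value $u^*-1$. Let $s^*=f(p^*)+u^*$. Then $F(p^\emptyset,s^*)=1$. For every non-empty $A$ we have $f(p^A)+1=s^*$, so Claim 4.3.2 and (3) give
$$0<F(p^A,s^*)\le\eta\,e^{\lambda|A|}.$$

The function $F(p^A,s^*)$ has degree at most $K$ in the indicator vector of $A$. Let $q(t)$ be the polynomial giving its average over $|A|=t$, and put
$$\tilde q(t)=q(t)\,(1-t/m)^{48K}.$$
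This polynomial has degree at most $49K$, and $\tilde q(0)=1$. For $t\in[m-k]$, the second factor lies in $[0,e^{-\lambda t}]$, so $|\tilde q(t)|\le\eta\le W^{-1/3}$. The theorem follows from Fact 3.3. ∎

### 4.4 Encoding Placements as Fronts

Suppose the slots form $L$ groups of $J$ slots each, and let $T_\ell$ be the total load of group $\ell$. Consider $N$ tokens with values at most $V$. An *encoding* maps each placement to a task with the following properties.

- **(a)** The task consists of fixed points, among them *candidates* $a_1,\dots,a_L$, and one further point per token. That point is determined by the token's index, slot and value.
- **(b)** If $T_\ell<T_{\ell'}$, then $a_\ell$ contributes more than $a_{\ell'}$.
- **(c)** Every candidate contributes more than every non-candidate.

A *reversed encoding* has "less" in place of "more" in (c).

**Proposition 4.4.** *Let $d\ge3$, $J\ge3$, $N+LJ+L+1\le n$ and $M\ge(2n)^8(V+1)^4$. Then both an encoding and a reversed encoding exist in $[M]^d$.*

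*Proof.* We use three coordinates and set all others to $1$. By adding fixed tokens of value $0$, we may assume $N+LJ+L+1=n$. Put
$$S=4n^2,\qquad H=4n(V+1)^2S,\qquad Z=(LJ+2)H,$$
and write $\langle t\rangle=(t,Z-t,h)$, where the height $h\ge2$ is chosen below. Number the slots $1,\dots,LJ$, group by group. The task consists of:

- the separators $\langle jH\rangle$ for $j\in[LJ+1]$;
- the point $\langle jH+vS+i\rangle$ for token $i$, if it has slot $j$ and value $v$;
- the candidates $a_\ell=(\beta_\ell,Z-\alpha_\ell,1)$, where $\alpha_\ell=((\ell-1)J+1)H$ and $\beta_\ell=\alpha_\ell+JH$.

The *offsets* $vS+i$ are distinct and lie strictly between $0$ and $(V+1)S<H$. The points $\langle t\rangle$ are pairwise incomparable, and so are the candidates. A candidate is lower than any $\langle t\rangle$, but its first two coordinates have a larger sum. We therefore have a front of size $n$ satisfying (a).

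The contribution of $a_\ell$ is the area of the part of the square $[\alpha_\ell,\beta_\ell]\times[Z-\beta_\ell,Z-\alpha_\ell]$ that other points leave uncovered. Divide this square into $J^2$ cells of side $H$. The separators cover the $\binom J2$ cells below the antidiagonal. No other point covers any area of the $\binom J2$ cells above it. The $J$ cells on the antidiagonal correspond to the slots of group $\ell$.

A token with offset $\kappa$ covers a $\kappa\times(H-\kappa)$ rectangle in the lower left corner of its cell. If $\kappa$ is the largest offset in a slot, the covered area of that cell thus lies between $\kappa H-\kappa^2$ and $\kappa H$. It differs from $SH$ times the load by at most
$$\max\{nH,(V+1)^2S^2\}=SH/(4n).$$
Summing over the $J\le n$ slots gives
$$\Big|\operatorname{con}(a_\ell,Q)-\tbinom{J+1}2H^2+SH\,T_\ell\Big|\le SH/4,$$
which proves (b).

Each candidate contributes between $3H^2$ and $J^2H^2$. The box of $\langle t\rangle$ is covered by a candidate up to height $1$. Its contribution is therefore $h-1$ times the product of its two neighboring gaps, which lies between $h-1$ and $(h-1)H^2$. So $h=2$ gives an encoding, and $h=(nH)^2$ gives a reversed one. All coordinates are at most $(nH)^2=(2n)^8(V+1)^4$. ∎

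This construction exploits the precision of only three coordinates. To obtain the correct dependence on $d$, we spread the values over many coordinates. The following statement is proved in Appendix A.

**Proposition 4.5.** *Let $L=2$, $J,M\ge2$ and $r\ge1$. Suppose that $V<M^r$, $N+2J+2r+4\le n$ and $d\ge4r+6\lceil\log_Mn\rceil+7$. Then both an encoding and a reversed encoding exist in $[M]^d$.*

### 4.5 Three or More Objectives

**Theorem 4.6.** *For all sufficiently large $n$ and all $d\ge3$, the following hold with absolute implied constants.*

1. *If $\mathcal X=[M]^d$ and $|\mathcal X|\ge n^{2000}$, the least order of an exact FETA utility function is*
$$\Theta\big(\min\{n,\sqrt{n\log|\mathcal X|}\}\big).$$
2. *If $\mathcal X=(0,1]^d$ and $0<\varepsilon\le n^{-200}$, the least order achieving regret at most $\varepsilon$ is*
$$\Theta\big(\min\{n,\sqrt{n\log(1/\varepsilon)}\}\big).$$

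*Both statements also hold for choosing the least contributor.*

*Proof.* The upper bounds follow from Proposition 4.2. In part 1, contributions are integers and we take $\eta=1/(3|\mathcal X|)$. In part 2, we take $\eta=\varepsilon/2$. For the least contributor, we use $-U$.

For the lower bounds, let $m=\lfloor n/12\rfloor$, let $W\ge m^3$ be chosen below, and put $R=(m+1)W$. Take two groups of $J=3m$ slots. In the first, put a placement from Theorem 4.3 with all values doubled. In the second, put one fixed token of value $2mR-1$. Thus $N=3m+1$, and $V=2mR$ satisfies $V+1\le n^2W$. We have $T_1<T_2$ if $T<mR$, and $T_1>T_2$ otherwise.

Suppose an encoding exists and $U$ is exact of order $K$. By (a) and (1), the function
$$P=U(a_1,Q)-U(a_2,Q)$$
is $K$-local. By (b) and (c), the unique largest contributor is $a_1$ if $T<mR$, and $a_2$ otherwise. Theorem 4.3 therefore gives
$$K=\Omega\big(\min\{n,\sqrt{n\log W}\}\big).\tag{4}$$
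For the least contributor, use a reversed encoding and $-P$. It remains to choose $W$.

*Part 1, $d\le30$.* Here $M\ge n^{64}$. Take $W=\lfloor M^{1/8}\rfloor\ge n^8$. Proposition 4.4 applies, because $9m+4\le n$ and $(2n)^8(n^2W)^4\le n^{24}M^{1/2}\le M$. Since $\log W=\Omega(\log|\mathcal X|)$, the bound follows from (4).

*Part 1, $d>30$.* Take $r=\min\{\lfloor d/8\rfloor,m\}$ and $W=\lfloor M^r/n^2\rfloor$, so that $V<M^r$. Since $\log_Mn\le d/2000$, we have $6\lceil\log_Mn\rceil+7\le d/2$. Also $N+2J+2r+4\le11m+5\le n$. Hence Proposition 4.5 applies. For large $n$,
$$M^r\ge\min\{|\mathcal X|^{1/16},2^m\}\ge n^6.$$
Thus $W\ge M^{r/2}\ge m^3$ and $\log W=\Omega(\min\{\log|\mathcal X|,n\})$. Again, (4) gives the bound.

*Part 2.* Let $M=\lceil\varepsilon^{-1/3}\rceil-1\ge n^{64}$, and use the tasks in $[M]^3$ from the first case. Divide their coordinates by $M$ and append $d-3$ ones. Distinct contributions now differ by at least $M^{-3}>\varepsilon$. A model with regret at most $\varepsilon$ is therefore exact on these tasks, and (4) applies with $\log W=\Omega(\log(1/\varepsilon))$. ∎

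Note that the lower bound only uses which of two candidates has the higher utility. It therefore also applies when the choice is made by thresholding the utilities, as in the subset choice model of [1].

## 5 Choice on Random Tasks

In a learning problem, tasks are drawn from a distribution and some errors are acceptable. The *categorical accuracy* of $U$ is the probability that its set of maximizers equals the set of largest contributors. We first show that a small order can fail on almost all tasks.

**Proposition 5.1.** *For all sufficiently large $n$, there is a distribution on tasks in $[n^{11}]^3$, each with a unique largest contributor, under which every FETA utility function of order $K\le(\log_2n)/25$ has categorical accuracy at most $12n^{-1/8}$.*

*Proof.* Put $r=4\lfloor(\log_2n)/8\rfloor$ and $L=2^{r/4}\ge n^{1/8}/2$. For large $n$ we have $K\le r/10$. Let $\chi\colon\{0,1\}^r\to[L]$ be a function to be chosen later.

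Each of $L$ groups receives one slot for every $\alpha\in\{0,1\}^r$ and one spare slot. The spare slot of group $\ell$ holds a token of value $2^r-|\chi^{-1}(\ell)|$. Draw $\xi\in\{0,1\}^r$ uniformly. For each $\alpha$ and each $i\in[r]$, put a token into slot $\alpha$ of group $\chi(\alpha)$, with value $1$ if $\xi_i\ne\alpha_i$ and value $0$ otherwise.

Group $\chi(\xi)$ then has total load $2^r-1$, and every other group has total load $2^r$. Since $2^r\le\sqrt n$, Proposition 4.4 applies with $V=2^r$ and $M=n^{11}$. It gives a random task whose unique largest contributor is $a_{\chi(\xi)}$.

Every token depends on at most one bit. Hence the utilities of the candidates are $L$ polynomials of degree at most $K$ in $\xi$. Let $\mathcal G$ be the class of functions that return the first maximizing index among $L$ such polynomials. This class does not depend on $\chi$. The accuracy of $U$ is at most the fraction of inputs on which some $g\in\mathcal G$ agrees with $\chi$.

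Each polynomial has $D=\sum_{k\le K}\binom rk\le2^{0.47r}$ coefficients. A member of $\mathcal G$ is determined by the signs of at most $E=2^rL^2$ linear forms in $LD$ variables. By the standard bound on the number of faces of a hyperplane arrangement, $|\mathcal G|\le(2E+1)^{LD}$. So $\log_2|\mathcal G|=O(r2^{0.72r})$.

Now choose $\chi$ uniformly at random, and put $\kappa=6\cdot2^r/L=6\cdot2^{0.75r}$. A fixed $g$ agrees with $\chi$ on at least $\kappa$ inputs with probability at most
$$\binom{2^r}{\kappa}L^{-\kappa}\le(e/6)^\kappa\le2^{-\kappa}.$$
By a union bound, some $\chi$ agrees with every $g\in\mathcal G$ on fewer than $\kappa$ inputs. For this $\chi$, the accuracy is at most $6/L\le12n^{-1/8}$. ∎

In fixed dimension, the order in this statement cannot be raised beyond $O(\log^2n)$.

**Proposition 5.2.** *Let $\mathcal X\subset\mathbb R^d_{>0}$ be finite, $n\ge2$ and $0<\delta<1$. For every distribution on tasks, there is a FETA utility function of order $O(\log n\cdot(d\log n+\log(1/\delta)))$ such that $U(\cdot,Q)=\operatorname{con}(\cdot,Q)$ with probability at least $1-\delta$.*

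*Proof.* For each $i=0,\dots,\lceil\log_2n\rceil$, draw $t$ independent subsets $S\subseteq\mathcal X$, including each object independently with probability $2^{-i}$. Following [18, 19], put $\psi(A)=\prod_S(1-|A\cap S|)$. Then $\psi(\emptyset)=1$. If $2^{i-1}<|A|\le2^i$, each set drawn at rate $2^{-i}$ meets $A$ exactly once with probability at least $1/(2e)>1/6$. Hence $\Pr[\psi(A)\ne0]\le e^{-t/6}$ whenever $1\le|A|\le n$.

Define $U(x,Q)=\int_{[0,x]}\psi(A_{x,z})\,dz$. The function $\psi$ has degree at most $K=t(1+\lceil\log_2n\rceil)$ in the indicator vector of $A$. Expanding it as in (2) shows that $U$ has order at most $K$.

For a fixed task, at most $n(n+1)^d$ different sets $A_{x,z}$ occur. With $t=\lceil6\ln(n(n+1)^d/\delta)\rceil$, the function $\psi$ vanishes on all the non-empty ones with probability at least $1-\delta$. In that event, $U(\cdot,Q)=\operatorname{con}(\cdot,Q)$. Averaging over tasks, some fixed choice of the sets $S$ has the required property. ∎

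## 6 Conclusion and Future Work

We have determined how far the exact FETA representations of the medoid and the Pareto front extend to hypervolume choice. One additional context object suffices for planar fronts on finite domains. From three objectives on, and on sufficiently large grids, truncated inclusion–exclusion has optimal order up to a constant factor. At high precision this order is linear in the task size, even though the three-dimensional choice can be computed in almost linear time.

Our hard tasks are constructed, and we make no claim about the particular sampling distribution used in [1]. For the hardest distribution in fixed dimension, the order needed for constant accuracy lies between $\Omega(\log n)$ and $O(\log^2n)$, and we leave this gap open. It would also be interesting to know whether exact choice at unlimited precision requires order $(1-o(1))n$.

## A Encoding in High Dimensions

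*Proof of Proposition 4.5.* On a grid, volume is the number of grid points *covered*, that is, lying below some point of the set. Put $k=\min\{M,J\}$, $q=\lceil\log_kJ\rceil$ and $q'=\lceil\log_Mn\rceil$, so that $q\le q'$. Let
$$\Delta_b=\{(i,b+1-i):i\in[b]\},\qquad e_1=(2,1),\qquad e_2=(1,2).$$
We first work in $Y=[M]^{2q+2}\times[M]^{2r}$ and then append further coordinates.

**Tokens.** Give the slots of group $\ell$ distinct addresses $\sigma\in\{e_\ell\}\times\Delta_k^q$. For a value with base-$M$ expansion $v=\sum_{j<r}v_jM^j$, put
$$c(v)=(v_0+1,\dots,v_{r-1}+1,M,\dots,M)\in[M]^{2r}.$$
A token with address $\sigma$ and value $v$ becomes the point $(\sigma,c(v))$.

**Blockers.** Each of the $q+1$ coordinate pairs of an address lies in some $\Delta_b$, with $b=2$ for the first pair and $b=k$ for the others. For each pair and each $i\in[b-1]$, add a *blocker* equal to $(i,b-i)$ in that pair and to $M$ elsewhere. Add one more blocker $(M,\dots,M,c(0))$. Since $q(k-1)\le(k^{q-1}-1)+(k-1)<2J$, there are at most $2J+2$ blockers.

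A grid point $(\tau,w)\le(\sigma,c(v))$ is covered by no blocker exactly when $\tau=\sigma$ and one of the first $r$ entries of $w$ exceeds $1$. Call such points *exposed*.

**Windows.** For $0\le j<r$, let $w^j\in[M]^{2r}$ have entry $M$ in position $j+1$ and in positions $r+1,\dots,r+j$, and entry $1$ elsewhere. The *window* of group $\ell$ is
$$O_\ell=\{(e_\ell,M,\dots,M,w^j):0\le j<r\}.$$
It covers no exposed point of a token in the other group. For a token of value $v$ in group $\ell$, the $j$-th window point covers exactly $v_jM^j$ exposed points. These sets are disjoint, so the window covers $v$ exposed points in total.

Different slots have disjoint exposed points. Within a slot, all tokens of positive value have the same exposed points, and tokens of value $0$ have none. Writing $B$ for the set of token points and blockers, we obtain
$$\operatorname{vol}(B\cup O_\ell)=\operatorname{vol}(B)+\gamma-T_\ell.\tag{5}$$
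Here $\gamma$ counts the points covered by $O_\ell$ and by no blocker. Swapping the first two coordinates shows that $\gamma$ does not depend on $\ell$.

**Forming the task.** Add fixed tokens of value $0$ until there are $n-2$ tokens, blockers and window points. Append three blocks of coordinates.

- A *switch* of two coordinates. It equals $(2,2)$ for tokens and blockers, and $e_{3-\ell}$ for the points of $O_\ell$.
- An *identifier* from $\Delta_M^{q'}$, fixed in advance and different for each of the $n-2$ points.
- A *stretch* of $t=2q'+2r+3$ coordinates.

Candidate $a_\ell$ has all $Y$-coordinates equal to $M$, switch $e_\ell$, and all identifier coordinates equal to $1$. For an encoding, the stretch coordinates are $M$ for the candidates and $1$ for all other points. For a reversed encoding, these values are exchanged. This uses at most $4r+6q'+7\le d$ coordinates, and we set any remaining ones to $1$.

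Because of its identifier, a non-candidate lies below no other point. The candidates are incomparable by their switches, and no other point has all $Y$-coordinates equal to $M$. So we have a front of size $n$ satisfying (a).

A grid point covered by $a_\ell$ alone must have switch $e_\ell$, since the other candidate covers those with switch $(1,1)$. Consider a point below $a_\ell$ with switch $e_\ell$. If some stretch coordinate exceeds $1$, no other point of the task covers it. Otherwise, another point covers it exactly when its $Y$-part is covered by $B\cup O_{3-\ell}$. By (5),
$$\operatorname{con}(a_1,Q)-\operatorname{con}(a_2,Q)=\operatorname{vol}(B\cup O_1)-\operatorname{vol}(B\cup O_2)=T_2-T_1,$$
which proves (b).

In the encoding, a candidate contributes at least $(M^t-1)|Y|$. This exceeds $4M^{2q'}|Y|$, which bounds the volume of any other box. In the reversed encoding, a non-candidate contributes at least $M^t$ because of its identifier, while a candidate contributes at most $|Y|=M^{2q+2+2r}<M^t$. This proves both versions of (c). ∎
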